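# A Cut-Set Strong Converse for Conference Key Agreement over Finite-Dimensional Multiplex Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study conference key agreement over a finite-dimensional multiplex quantum channel with any number of senders and receivers, assisted by adaptive local operations and classical communication (LOCC). We prove an exponential strong converse bound of cut-set form. For each state at the channel input, one takes the smallest gain in relative entropy of entanglement over the partitions of the parties, and only then maximizes over the input. The bound never exceeds the two general strong converse bounds of Das, Bäuml, Winczewski, and Horodecki, and it can be smaller than both by an arbitrarily large factor. A strengthened privacy test lets the same bound charge only $1/(m-1)$ key bits for each ebit that crosses a partition into $m$ blocks. We obtain exponential strong converses at the exact capacity for three classes: trees of bipartite unitary gates, isometric broadcast channels in which two parties want a key and the others assist, and networks of coherent deterministic broadcast channels with heralded loss.

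## I. Introduction

A conference key is a random string that several parties share and that is hidden from everyone else. The rate at which a quantum network can produce one is a natural benchmark for the network. This rate is hard to bound because the users may store quantum systems, communicate between transmissions, and feed entanglement from earlier rounds back into the channel.

Das, Bäuml, Winczewski, and Horodecki [1] treated all memoryless networks at once by means of multiplex channels, in which each party may send, receive, or do both. They showed that biseparable states pass a privacy test with probability at most $1/K$, where $K$ is the number of key values. From this they derived a one-shot converse and two general strong converse bounds for adaptive protocols, based on the max-relative entropy and on a regularized channel relative entropy.

Those two bounds leave room for improvement in three ways. First, they are upper estimates of the entanglement that one channel use can add, and the estimates can be loose. Second, each concerns one partition of the parties and uses the input most favorable to it, whereas a protocol must serve all partitions with the same input. Third, they do not register that a key must reach every block of a partition, so one ebit between two blocks counts as a full bit of conference key.

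In this work we prove a converse that addresses all three points for finite-dimensional channels. No covariance or simulability is assumed, and the senders may be entangled with each other and with memories of any finite size.

Section II summarizes the results and compares them with earlier ones. Section III fixes notation. Section IV introduces the privacy test and the entanglement measures, and Section V states the converse bounds. Section VI evaluates them for specific networks, and Section VII lists open questions. The longer proofs are in the appendices.

## II. Summary of the main results

Let $\mathcal N$ be a finite-dimensional multiplex channel with joint input $X$, and let $R$ denote the parties' memories. For a set $\mathcal F$ of reference operators, put $E_{\mathcal F}(\tau)=\min_{\sigma\in\mathcal F}D(\tau\|\sigma)$. The *entangling power at the input $\rho$* is

$$
\Delta_{\mathcal F}(\mathcal N,\rho)=\sup_{\tau_{XR}:\ \tau_X=\rho}\big[E_{\mathcal F}(\mathcal N(\tau))-E_{\mathcal F}(\tau)\big].\tag{1}
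$$

For each partition $P$ of the parties we use two sets: the states $\mathcal S_P$ separable across $P$, and a larger set $\mathcal W_P$ defined in Section IV. Our bound is

$$
\Gamma(\mathcal N)=\sup_\rho\ \min_P\ \min_{\mathcal F\in\{\mathcal S_P,\mathcal W_P\}}\Delta_{\mathcal F}(\mathcal N,\rho),\qquad 
\Gamma^\infty(\mathcal N)=\inf_k\frac{\Gamma(\mathcal N^{\otimes k})}{k}.\tag{2}
$$

We show that every adaptive protocol with $n$ channel uses and a fixed error $\varepsilon<1$ satisfies

$$
\log K\le n\,\Gamma(\mathcal N)+O(\sqrt n\log n).\tag{3}
$$

At any rate above $\Gamma^\infty(\mathcal N)$, the fidelity decays exponentially. The strong converse capacity for a key among all parties therefore obeys

$$
\widetilde P_{\rm LOCC}(\mathcal N)\le\Gamma^\infty(\mathcal N)\le\Gamma(\mathcal N)\le E^p_E(\mathcal N)\le\min\{E_{\max,E}(\mathcal N),\,E^\infty_E(\mathcal N)\}.\tag{4}
$$

Here $E^p_E(\mathcal N)$ is the supremum of (1) over $\rho$, with $\mathcal F$ the fully separable states. The last two quantities are the bounds of Theorems 3 and 4 of Ref. [1]. Section VI gives channels for which both exceed $\Gamma^\infty$ by an arbitrarily large factor, and three classes for which our converse equals the capacity.

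### A. Relation to prior works

Relative entropy converses go back to private states [2,3]. They were developed for point-to-point channels in Refs. [4–6] and for bidirectional channels in Ref. [7]. Bounding a capacity by the entanglement gained in one use is due to Bennett, Harrow, Leung, and Smolin [8]; see also Ref. [9]. That argument gives a weak converse, and $E^p_E$ appears in this role in the proof of Theorem 4 of Ref. [1]. Weak converses for conference key in networks were obtained from cuts [10] and from squashed entanglement [11]. Our result is a quantum analog, for key agreement, of the classical cut-set strong converse of Fong and Tan [12].

The regularized Rényi divergence of two channels was recently shown to be continuous at order one [13–15]. This supplies a Rényi order that works for all $n$, a uniformity that the strong converse argument for $E_E^\infty$ in Ref. [1] needs. Those theorems compare a channel with one fixed second map. In (1) there is no second map, both terms contain a minimization, and (2) couples several such differences. We do not use those theorems. As in Schmitt and Sutter [13], however, the central task is to bound an error term independently of the memory dimension.

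The factor $1/(m-1)$ is classical in origin [16–18]. Three recent papers established it for quantum networks under general LOCC.

- Sun [19] determined the conference key capacity of networks of GHZ states.
- Shekhar and Elkouss [20] determined the GHZ rate of networks of bipartite pure states, with a strong converse.
- Ishihara, Roga, and Takeoka [21] bounded the capacity of teleportation-simulable point-to-point networks by the entanglement costs of the links. Their bound is a weak converse and is tight for erasure channels.

Our privacy test borrows from Refs. [18,20] the idea of comparing local measurement statistics with those of a product state. It extends the fidelity bound of Ref. [20] for Bell-pair networks to arbitrary vectors and to private states. This allows the factor $1/(m-1)$ to enter a strong converse for arbitrary finite-dimensional channels.

## III. Preliminaries

### A. Notation

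All Hilbert spaces are finite dimensional. Logarithms are natural unless a value is quoted in bits. We write $\pi_X$ for the maximally mixed state and $\Phi_d$ for a maximally entangled state of Schmidt rank $d$. For a state $\rho$ and any $\sigma\ge0$, let

$$
D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma),\qquad 
D_h^\varepsilon(\rho\|\sigma)=-\log\min\{\operatorname{Tr}T\sigma:0\le T\le 1,\ \operatorname{Tr}T\rho\ge1-\varepsilon\},
$$

with $D=+\infty$ if the support of $\rho$ is not contained in that of $\sigma$. We use the standard inequality

$$
\sigma_{XR}\le|X|\,1_X\otimes\sigma_R\qquad(\sigma_{XR}\ge0).\tag{5}
$$

A *separable instrument* is a finite family of product operators $C_t=\bigotimes_iC_{t,i}$ with $\sum_tC_t^\dagger C_t=1$. The channel with these Kraus operators is called *separable*. Every LOCC channel is separable.

### B. Multiplex channels and private states

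There are $M$ parties. A multiplex channel maps $X=X_1\cdots X_M$ to $Y=Y_1\cdots Y_M$. Party $i$ holds $X_i$ and $Y_i$, either of which may be trivial, and a memory $R_i$.

At least two parties are *key holders*, and any others are helpers. In (4), and whenever we compare with Ref. [1], all parties are key holders. Throughout, including in (2), a *partition* has $m\ge2$ blocks, each containing a key holder.

A private state [2,3] is obtained from a GHZ state of rank $K$ on the key registers and an arbitrary shield state by applying a unitary $U_k$ to the shield when the key is $k$. It is supported in the range of its *privacy test* [1,5], the projector

$$
\Pi=\frac1K\sum_{k,l=1}^K|k\cdots k\rangle\langle l\cdots l|\otimes U_kU_l^\dagger.\tag{6}
$$

Hence a state $\omega$ with squared fidelity at least $1-\varepsilon$ to the private state satisfies $\operatorname{Tr}\Pi\omega\ge1-\varepsilon$ [1, Proposition 1]. GHZ states are private states, so our converses also cover GHZ generation.

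## IV. Entanglement and privacy test

### A. Reference operators

**Definition 1.** An *admissible family* assigns to every $M$-partite system a set $\mathcal F$ of positive semidefinite operators with the following properties.

- **(F1)** $\mathcal F$ is compact and convex and contains all fully separable states.
- **(F2)** For $\sigma\in\mathcal F$ and a separable instrument $\{C_t\}$, there is a probability vector $(q_t)$ with $C_t\sigma C_t^\dagger\in q_t\mathcal F$.
- **(F3)** $\operatorname{Tr}\Pi\sigma\le1/K$ for all $\sigma\in\mathcal F$ and all privacy tests.

By (F1) and (F2), separable channels preserve $\mathcal F$ and do not increase $E_{\mathcal F}$. The elements of $\mathcal F$ need not have unit trace.

### B. A privacy test weighted by the number of blocks

Fix a partition $P$ with $m$ blocks. For a vector $\varphi$, not necessarily normalized, let $\lambda_P(\varphi)$ be the least $\lambda\ge 0$ for which there are states $\sigma_B$ on the blocks with

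$$
\langle\varphi|\bigotimes_{B\in P}T_B|\varphi\rangle\le\lambda\prod_{B\in P}\operatorname{Tr}\sigma_BT_B\qquad\text{for all }T_B\ge0.\tag{7}
$$

Define

$$
\mu_P(\varphi)=\|\varphi\|^{\frac{2(m-2)}{m-1}}\lambda_P(\varphi)^{\frac1{m-1}},\qquad
\mathcal W_P=\operatorname{conv}\{|\varphi\rangle\langle\varphi|:\mu_P(\varphi)\le1\},\tag{8}
$$

with $\mu_P(0)=0$.

**Theorem 1.** *Every vector $\varphi$ and every privacy test satisfy*

$$
\langle\varphi|\Pi|\varphi\rangle\le\mu_P(\varphi)/K.\tag{9}
$$

*The families $\mathcal S_P\subseteq\mathcal W_P$ are admissible, and (F2) holds even for instruments that are product only across the blocks. If $\sigma\in\mathcal W_P$ and two blocks share $\Phi_d$, then*

$$
d^{-1/(m-1)}\,\sigma\otimes\Phi_d\in\mathcal W_P.\tag{10}
$$

The proof is in Appendix A. Unit vectors that are product across a bipartition have $\mu_P=1$, so (9) contains Theorem 1 of Ref. [1].

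### C. Entangling power at a fixed input

**Lemma 1.** *For an admissible family, $\Delta_{\mathcal F}(\mathcal N,\rho)$ is concave in $\rho$ and is at most $2\log|Y|$.*

*Proof.* Let $\sigma$ be optimal for $\tau$. By (5), $\mathcal N(\sigma)\le|Y|^2\pi_Y\otimes\sigma_R$, and $\pi_Y\otimes\sigma_R\in\mathcal F$. Data processing gives the upper bound.

For concavity, let one party hold a classical flag $x$. We claim that

$$
E_{\mathcal F}\Big(\sum_xp_x\tau_x\otimes|x\rangle\langle x|\Big)=\sum_xp_xE_{\mathcal F}(\tau_x).\tag{11}
$$

Mixing flagged optimal references gives "$\le$". For "$\ge$", measure the flag. By (F2), a reference operator then has blocks $q_x\sigma_x$ with $\sigma_x\in\mathcal F$, so the divergence is at least $D(p\|q)+\sum_xp_xD(\tau_x\|\sigma_x)$.

Given extensions of two inputs, embed their memories in a common space. This leaves $E_{\mathcal F}$ unchanged, since local channels can undo local isometries. Applying (11) to their flagged mixture, before and after $\mathcal N$, proves concavity. ∎

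## V. Conference key agreement

An $(n,K,\varepsilon)$ *protocol* starts with no shared system and applies $n+1$ separable channels, with one use of $\mathcal N$ between consecutive ones. The memories, which also hold the classical records, have arbitrary finite dimension. The final state must have squared fidelity at least $1-\varepsilon$ with a private state having $K$ key values. This includes the adaptive LOCC protocols of Ref. [1] with such memories.

We call $C$ an *exponential strong converse rate* if, for each $\delta>0$, there is $a>0$ such that $\log K\ge n(C+\delta)$ forces $1-\varepsilon\le e^{-an}$. Any such $C$ is an upper bound on $\widetilde P_{\rm LOCC}(\mathcal N)$.

### A. A single use of the channel

**Corollary 1.** *Let $\mathcal W=\operatorname{conv}\bigcup_P\mathcal W_P$. Every $(1,K,\varepsilon)$ protocol satisfies*

$$
\log K\le\sup_{\psi\ \text{pure product}}\ \inf_{\sigma\in\mathcal W}D_h^\varepsilon(\mathcal N(\psi)\|\sigma).
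$$

*Proof.* Let $\Lambda$ be the last separable channel. The input is a mixture of pure product states, so for one of them, $\psi$, the test $\Lambda^\dagger(\Pi)$ accepts $\mathcal N(\psi)$ with probability at least $1-\varepsilon$. By Theorem 1, its value on $\mathcal W$ is at most $1/K$. ∎

Theorem 2 of Ref. [1] is this statement with $\mathcal W$ replaced by its subset of biseparable states.

### B. Strong converse for adaptive protocols

The following is our main result.

**Theorem 2.** *Let $\mathcal N$ be a finite-dimensional multiplex channel and let $\mathcal F_1,\dots,\mathcal F_J$ be admissible families. Let $f_1,\dots,f_J$ be real-valued concave functions on the states of $X$ such that*

$$
E_{\mathcal F_j}(\mathcal N(\tau))-E_{\mathcal F_j}(\tau)\le f_j(\tau_X)\tag{12}
$$

*for all memories $R$ and all states $\tau_{XR}$. If $\mathcal N$ is an isometry, (12) is required only for pure $\tau$. Put $\Gamma=\sup_\rho\min_jf_j(\rho)$.*

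*There are $c,s_0>0$, depending only on $|X|$, $|Y|$, and the $f_j$, such that every $(n,K,\varepsilon)$ protocol with $\varepsilon<1$ satisfies*

$$
\log K\le n\Gamma+c\,n\,s\log^2\frac1s+\frac1s\log\frac1{1-\varepsilon}\qquad(0<s\le s_0).\tag{13}
$$

*In particular, $\Gamma$ is an exponential strong converse rate.*

The proof, in Appendix B, has three parts. Convex duality replaces the $f_j$ by observables on the input whose weighted sum vanishes. A fixed-point argument bounds the growth of a Rényi entanglement measure when one of these observables is inserted as a weak filter before the channel. Complex interpolation then combines the filtered protocols into a bound on the actual one. The reference operators of different families are never required to commute.

**Corollary 2.** *For every finite-dimensional multiplex channel, (3) holds and $\Gamma^\infty(\mathcal N)$ is an exponential strong converse rate. When all parties are key holders, (4) holds.*

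*Proof.* By Theorem 1 and Lemma 1, we may take the functions in (2) as the $f_j$. The choice $s=1/(\sqrt n\log n)$ gives (3).

Running $k$ copies of a protocol in parallel gives a protocol for $\mathcal N^{\otimes k}$ with $K^k$ key values and fidelity at least $(1-\varepsilon)^k$. Applying (13) to it, for fixed $k$, shows that $\Gamma(\mathcal N^{\otimes k})/k$ is an exponential strong converse rate. So is the infimum over $k$.

Keeping only the fully separable family in (2) gives $\Gamma\le E_E^p$. For fully separable $\sigma$ and $\sigma'$,

$$
D(\mathcal N(\tau)\|\sigma')\le D(\tau\|\sigma)+D_{\max}(\mathcal N(\sigma)\|\sigma').
$$

The infimum of the last term over $\sigma'$ is at most $E_{\max,E}(\mathcal N)$ [1, Lemma 1], so $E_E^p\le E_{\max,E}$. The inequality $E^p_E\le E_E^\infty$ is Lemma 2 of Ref. [1]. ∎

## VI. Application to specific networks

In Corollaries 3–5, the stated capacity is achievable by LOCC and is also an exponential strong converse rate.

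### A. Bipartite unitary gates

For a bipartite unitary $U$, let $\mathcal E(U)$ be the supremum of the increase in entanglement entropy over pure inputs with local ancillas. Ebits can be generated at the rate $\mathcal E(U)$ [8].

**Corollary 3.** *Let the parties be the vertices of a tree, all of them key holders, and let $\mathcal N$ apply a finite-dimensional unitary $U_e$ on each edge $e$. The capacity is $\min_e\mathcal E(U_e)$.*

*Proof.* Use $\mathcal S_P$ for the bipartition obtained by deleting $e$. On pure states, $E_{\mathcal S_P}$ is the entanglement entropy [22], so (12) holds for pure $\tau$ with the constant $\mathcal E(U_e)$. For achievability, generate ebits on every edge and distribute a GHZ state along the tree. ∎

In particular, the entanglement capacity of every finite-dimensional bipartite unitary has an exponential strong converse, even when the target is relaxed to a secret key.

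### B. Isometric broadcast channels with helpers

**Corollary 4.** *Let one sender be connected to $r$ receivers by a finite-dimensional isometry $V:X\to Y_1\cdots Y_r$, and let exactly two parties be key holders. The capacity is*

$$
\max_\rho\min_TS(Y_T)_{V\rho V^\dagger},
$$

*where $T$ ranges over the sets of receivers containing exactly one key holder.*

*Proof.* For pure $\tau$, the gain across the cut defined by $T$ is $S(Y_TR_T)-S(R_T)\le S(Y_T)$. The right-hand side is concave in $\tau_X$, so Theorem 2 applies.

For achievability, the sender transmits part of a purification of $\rho$. From copies of a pure state, two parties assisted by the others can distill ebits at the least entanglement entropy of a cut separating them [23]. ∎

For $r=2$ and a key between the sender and the first receiver, this is the environment-assisted capacity $\max_\rho\min\{S(X),S(Y_1)\}$ of Ref. [24].

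### C. Networks of deterministic broadcast channels

Consider finitely many links $e$. Link $e$ has a sender $v(e)$, a finite input alphabet, and functions $g_{e,i}$ that jointly determine the input symbol. With probability $\eta_e$ it applies the isometry

$$
|x\rangle\mapsto\bigotimes_i|g_{e,i}(x)\rangle,
$$

whose $i$th output goes to party $i$. Otherwise it discards the input and puts an orthogonal loss flag in every output. Let $\mathcal N$ be the tensor product of the links. For input distributions $p=(p_e)$ and a partition with $m$ blocks, define

$$
C_P(p)=\frac1{m-1}\sum_e\eta_e\sum_{B\in P:\ v(e)\notin B}H\big(g_{e,B}(x_e)\big),\qquad x_e\sim p_e,\tag{14}
$$

where $g_{e,B}=(g_{e,i})_{i\in B}$ and $H$ is the Shannon entropy.

**Corollary 5.** *If all parties are key holders, the capacity of this network is*

$$
\Gamma^\infty(\mathcal N)=\max_p\min_PC_P(p).
$$

The proof is in Appendix C. Identity links give the erasure networks of Ref. [21], now with an exponential strong converse.

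As an example, take a lossless router with $r$ receivers. Its input is $(j,a)$ with $1\le j\le r$ and $1\le a\le d$. Receiver $j$ gets $a$, and the other receivers get a vacuum symbol. The minimum over $P$ in (14) is the least entropy of a single receiver. By concavity and symmetry the uniform input is optimal, so

$$
\Gamma^\infty(\mathcal N)=\frac{\log d}{r}+h(1/r),
$$

where $h$ is the binary entropy.

Across any fixed partition, one use of the router can create $\Phi_d$ from a product input. Both bounds on the right of (4) are therefore at least $\log d$, even if parties are first merged in the most favorable way. The ratio of $\log d$ to $\Gamma^\infty$ tends to $r$ as $d\to\infty$, and $r$ is arbitrary.

### D. Networks of noisy links

Suppose that each link $e$ is a point-to-point channel that can be simulated by LOCC from a finite-dimensional bipartite state $\theta_e$. For a pure state with Schmidt probabilities $(u_i)$, write $H_\beta=(1-\beta)^{-1}\log\sum_iu_i^\beta$.

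**Corollary 6.** *Let $P$ have $m$ blocks and put $\beta=1-1/m$. For each link crossing $P$, let $\zeta_e$ be a finite mixture of pure states, each with $H_\beta\le h_e$. Then*

$$
\Gamma^\infty(\mathcal N)\le\sum_{e\text{ crossing }P}\Big[D(\theta_e\|\zeta_e)+\frac{h_e}{m-1}\Big].\tag{15}
$$

The proof is in Appendix C. Consider a triangle of qubit dephasing channels with flip probability $1/20$, so that $\theta_e=\frac{19}{20}\Phi^++\frac1{20}\Phi^-$. Choose $\zeta_e=\frac78\Phi^++\frac18\Phi^-$. This is the equal mixture of $\sqrt a\,|00\rangle+\sqrt{1-a}\,|11\rangle$ for the two values $a=(4\pm\sqrt7)/8$. In bits, $D(\theta_e\|\zeta_e)\approx0.04662$ and $h_e\approx0.75182$. The resulting bound compares as follows.

| Upper bound | Bits per use |
|---|---|
| Relative entropy minimum cut [10] | 1.427 |
| Entanglement cost bound $\frac32E_C(\theta_e)$ [21] | 1.287 |
| Eq. (15) | 1.268 |

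Here $E_C(\theta_e)=h(1/2+\sqrt{19}/20)$ [25]. Hashing followed by spanning-tree packing achieves $1.070$ bits, so we do not determine this capacity.

## VII. Discussion

For finite-dimensional multiplex channels, the entanglement gained in one use gives an exponential strong converse, and all partitions can be evaluated at a common input state. The argument uses only (F1)–(F3), so any further admissible family can be added to the minimum in (2).

Several limitations remain. The constant in (13) depends on the channel dimensions, whereas the max-relative entropy bound of Ref. [1] is stated for infinite-dimensional channels as well. The supremum in (1) involves unbounded memories, and we give no general algorithm for it. We also do not claim that $\Gamma^\infty$ lies below every known weak converse, such as the squashed entanglement bounds [11], the biseparable bound in Theorem 6 of Ref. [1], or the general state bounds of Refs. [20,21].

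It would be interesting to remove the logarithm in (3), to treat bosonic channels, and to close the gap for the dephasing triangle.

## Appendix A: Proof of Theorem 1

*Basic properties.* Condition (7) is closed in $(\varphi,(\sigma_B),\lambda)$, and the states $\sigma_B$ range over a compact set. Thus the least $\lambda$ exists and is lower semicontinuous in $\varphi$. Taking $T_B=1$ gives $\lambda_P(\varphi)\ge\|\varphi\|^2$, and hence $\mu_P(\varphi)\ge\|\varphi\|^2$. Equality holds for vectors that are product across the blocks. So $\mathcal W_P$ is compact and contains $\mathcal S_P$. Note also that $\mu_P(z\varphi)=|z|^2\mu_P(\varphi)$.

*The privacy test.* Put $\varphi_k=\langle k\cdots k|\varphi\rangle$ and $p_k=\|\varphi_k\|^2$. By (6),

$$
\langle\varphi|\Pi|\varphi\rangle=\frac1K\Big\|\sum_kU_k^\dagger\varphi_k\Big\|^2\le\frac1K\Big(\sum_k\sqrt{p_k}\Big)^2.
$$

Take optimal $\sigma_B$ in (7), and let $r_B(k)$ be the probability in $\sigma_B$ that all key registers in $B$ read $k$. Each block has a key register, so $\sum_kr_B(k)\le1$. Since $p_k\le\lambda_P(\varphi)\prod_Br_B(k)$, Hölder's inequality gives $\sum_kp_k^{1/m}\le\lambda_P(\varphi)^{1/m}$. A second application gives

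$$
\Big(\sum_k\sqrt{p_k}\Big)^2\le\Big(\sum_kp_k\Big)^{\frac{m-2}{m-1}}\Big(\sum_kp_k^{1/m}\Big)^{\frac m{m-1}}\le\mu_P(\varphi).
$$

This proves (9), and (F3) for both families.

*Instruments.* Property (F2) is immediate for $\mathcal S_P$. For $\mathcal W_P$, let $C_t=\bigotimes_BC_{t,B}$ and put $r_t=\prod_B\operatorname{Tr}C_{t,B}\sigma_BC_{t,B}^\dagger$, so that $\sum_tr_t=1$. Substituting $C_{t,B}^\dagger T_BC_{t,B}$ in (7) shows that $\lambda_P(C_t\varphi)\le r_t\lambda_P(\varphi)$. Hölder's inequality then yields

$$
\sum_t\mu_P(C_t\varphi)\le\mu_P(\varphi).
$$

Let $\sigma=\sum_ap_a|\varphi_a\rangle\langle\varphi_a|$ be a convex combination with $\mu_P(\varphi_a)\le1$. Then $C_t\sigma C_t^\dagger\in q_t\mathcal W_P$ for $q_t=\sum_ap_a\mu_P(C_t\varphi_a)$. These numbers sum to at most one. They may be increased to sum to one because $0\in\mathcal W_P$.

*Adding $\Phi_d$.* It suffices to show that $\lambda_P(\varphi\otimes\Phi_d)\le d\lambda_P(\varphi)$, and to check (7) for $T_B=|a_B\rangle\langle a_B|$. Let blocks 1 and 2 share $\Phi_d$, and write $a_i=\sum_ka_{i,k}\otimes|k\rangle$ for $i=1,2$. Then

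$$
\Big|\Big\langle\bigotimes_Ba_B\Big|\varphi\otimes\Phi_d\Big\rangle\Big|
\le\sqrt{\frac{\lambda_P(\varphi)}d}\ \sum_k\|\sigma_1^{1/2}a_{1,k}\|\,\|\sigma_2^{1/2}a_{2,k}\|\prod_{B\ne1,2}\|\sigma_B^{1/2}a_B\|.
$$

By the Cauchy–Schwarz inequality, the sum over $k$ is at most $d\,\|(\sigma_1\otimes\pi)^{1/2}a_1\|\,\|(\sigma_2\otimes\pi)^{1/2}a_2\|$. Squaring proves the claim, and hence (10). ∎

## Appendix B: Proof of Theorem 2

### 1. Linear bounds on the gains

**Lemma 2.** *After deleting some indices $j$, there are weights $w_j>0$ with sum one and Hermitian operators $L_j$ on $X$ such that*

$$
f_j(\rho)\le\Gamma+\operatorname{Tr}L_j\rho\quad\text{for all states }\rho,\qquad\sum_jw_jL_j=0.\tag{B1}
$$

*Proof.* Each $f_j$ is bounded above, since it has a supergradient at $\pi_X$. The set

$$
\{r\in\mathbb R^J:\text{for some }\rho,\ r_j\le f_j(\rho)\text{ for all }j\}
$$

is convex and misses the open orthant $\{r:r_j>\Gamma\text{ for all }j\}$. Separation gives a probability vector $w$ with $\sum_jw_jf_j\le\Gamma$. Delete the indices of weight zero.

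For a tuple $u=(u_j)$ of traceless Hermitian operators, let

$$
v(u)=\sup_\rho\sum_jw_jf_j(\rho+u_j),
$$

where $\rho$ is Hermitian and every $\rho+u_j$ must be a state. The function $v$ is concave and finite near zero, and $v(0)\le\Gamma$. A supergradient at zero gives traceless Hermitian operators $A_j$ with

$$
\sum_jw_jf_j(\rho_j)\le\Gamma+\sum_j\operatorname{Tr}A_j(\rho_j-\rho)
$$

for all states $\rho_j$ and all Hermitian $\rho$ of unit trace. As $\rho$ is otherwise unrestricted, $\sum_jA_j=0$.

Put $a_j=\sup_{\rho_j}[f_j(\rho_j)-\operatorname{Tr}A_j\rho_j/w_j]$. The $\rho_j$ vary independently, so $a:=\sum_jw_ja_j\le\Gamma$. The operators $L_j=A_j/w_j+(a_j-a)1$ satisfy (B1). ∎

### 2. A Rényi entanglement measure

Fix an admissible family $\mathcal F$ and $s\in(0,1/2]$, and put $\alpha=1/(1-s)$. For any $\rho\ge0$, define

$$
Q(\rho)=\inf_{\sigma\in\mathcal F,\ \sigma>0}\|\sigma^{-s/2}\rho\,\sigma^{-s/2}\|_\alpha.
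$$

For a state $\rho$, this Schatten norm is $\exp[s\widetilde D_\alpha(\rho\|\sigma)]$, where $\widetilde D_\alpha$ is the sandwiched Rényi divergence [26]. Mixing with $\pi$ shows that the infimum is unchanged if we admit singular $\sigma$ whose support contains that of $\rho$. On the trivial system, $Q(1)\le1$.

Let $\psi$ purify $\rho$ with purifying system $Z$, and put

$$
q(\psi;\sigma,\omega)=\langle\psi|\sigma^{-s}\otimes\omega_Z^s|\psi\rangle.
$$

With $\sigma$ ranging over the positive definite elements of $\mathcal F$ and $\omega$ over states,

$$
Q(\rho)=\inf_\sigma\max_\omega q(\psi;\sigma,\omega)=\sup_{\omega>0}\inf_\sigma q(\psi;\sigma,\omega).\tag{B2}
$$

The first equality is Hölder duality applied to the $Z$ marginal of $\sigma^{-s/2}\psi$, as in Ref. [26]. The second is Sion's minimax theorem, since $t^{-s}$ is operator convex and $t^s$ is operator concave. We may restrict to $\omega>0$ because $(1-t)\omega+t\pi\ge(1-t)\omega$.

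For separable instruments and privacy tests, we have

$$
\sum_tQ(C_t\rho C_t^\dagger)\le Q(\rho),\qquad\operatorname{Tr}\Pi\rho\le K^{-s}Q(\rho).\tag{B3}
$$

For the first inequality, write $C_t\sigma C_t^\dagger=q_t\sigma_t$ as in (F2), omitting any $C_t=0$. Data processing for $\widetilde D_\alpha$ [27] and Jensen's inequality give

$$
\|\sigma^{-s/2}\rho\sigma^{-s/2}\|_\alpha^\alpha\ge\sum_tq_t^{1-\alpha}Q(C_t\rho C_t^\dagger)^\alpha\ge\Big(\sum_tQ(C_t\rho C_t^\dagger)\Big)^\alpha.
$$

For the second, data processing under the measurement $\{\Pi,1-\Pi\}$ bounds the same quantity below by $(\operatorname{Tr}\Pi\rho)^\alpha(\operatorname{Tr}\Pi\sigma)^{1-\alpha}$. Now use (F3).

### 3. One use of the channel

**Lemma 3.** *There are absolute constants $c_0,c_1>0$ with the following property. Suppose that $L$ is Hermitian and*

$$
E_{\mathcal F}(\mathcal N(\tau))-E_{\mathcal F}(\tau)\le\Gamma+\operatorname{Tr}L\tau_X\tag{B4}
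$$

*for all states $\tau_{XR}$. Let $b\ge\log(2|X||Y|/s)+\|L\|$ and $sb\le c_0$. For any Hermitian $A$ on $X$, put $\Theta=1-sL/2-iA$. Then every $\rho_{XR}\ge0$ satisfies*

$$
Q\big(\mathcal N(\Theta\rho\Theta^\dagger)\big)\le\exp\big[s\Gamma+c_1(s^2b^2+\|A\|^2)\big]\,Q(\rho).\tag{B5}
$$

*If $\mathcal N$ is an isometry and $\rho$ has rank at most one, (B4) is needed only for pure $\tau$.*

*Proof.* All implied constants below are absolute, and operator remainders are measured in operator norm. Note that $b\ge1$. Assume $\rho\ne0$ and let $\psi_{XRZ}$ purify it. Let $V:X\to YZ'$ be a Stinespring isometry with $|Z'|\le|X||Y|$.

Fix a positive definite $\sigma_0\in\mathcal F$ on $XR$ and a positive definite state $\omega_0$ on $ZZ'$. By (B2), it suffices to show that

$$
\inf_\sigma q(V\Theta\psi;\sigma,\omega_0)\le e^{s\Gamma+O(s^2b^2+\|A\|^2)}\max_\omega q(\psi;\sigma_0,\omega).\tag{B6}
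$$

*Step 1: a fixed point.* Given $\sigma_1\in\mathcal F$ on $YR$ and a state $\omega_1$ on $Z$, set

$$
G_R=\operatorname{Tr}_X\sigma_0+\operatorname{Tr}_Y\sigma_1,\qquad W_Z=\operatorname{Tr}_{Z'}\omega_0+\omega_1,\qquad
\xi=\nu^{-1/2}\,(G^{-s/2}\otimes W^{s/2})\psi,
$$

where $\nu$ normalizes $\xi$. Let $\tau$ be the $XR$ marginal of $\xi$, and let $\xi_Z$ be its $Z$ marginal. Both $G$ and $W$ are positive definite, so $\xi$ depends continuously on $(\sigma_1,\omega_1)$.

Consider the correspondence

$$
(\sigma_1,\omega_1)\mapsto\operatorname*{arg\,min}_{\sigma\in\mathcal F}D(\mathcal N(\tau)\|\sigma)\times\{\xi_Z\}.
$$

Its domain is compact and convex, and its values are nonempty and convex. The divergence $D$ is jointly lower semicontinuous. The function $E_{\mathcal F}$ is upper semicontinuous, being an infimum over positive definite $\sigma$ of continuous functions. A limit of minimizers is therefore a minimizer, and the graph is closed. By Kakutani's theorem, we can choose $(\sigma_1,\omega_1)$ with

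$$
D(\mathcal N(\tau)\|\sigma_1)=E_{\mathcal F}(\mathcal N(\tau)),\qquad\omega_1=\xi_Z.\tag{B7}
$$

We will apply (B4) only to this $\tau$. In the isometric rank-one case we take $Z$ and $Z'$ trivial, and then $\tau$ is pure.

*Step 2: comparable operators.* Define

$$
\begin{aligned}
\sigma_{\rm in}&=\sigma_0+s\,\pi_X\otimes G,&\omega_{\rm in}&=\omega_1+sW,\\
\sigma_{\rm out}&=\sigma_1+s\,\pi_Y\otimes G,&\omega_{\rm out}&=\omega_0+s\,W\otimes\pi_{Z'}.
\end{aligned}
$$

Discarding systems and preparing maximally mixed ones preserves $\mathcal F$, so both $\sigma$'s lie in $(1+2s)\mathcal F$. Both $\omega$'s have trace $1+2s$. Suppressing identity factors, (5) gives, for $\bullet\in\{{\rm in},{\rm out}\}$,

$$
e^{-b}G\le\sigma_\bullet\le e^bG,\qquad e^{-b}W\le\omega_\bullet\le e^bW.\tag{B8}
$$

These constants do not involve the dimensions of $R$ and $Z$.

*Step 3: expansion in $s$.* Put

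$$
T_\bullet(z)=\sigma_\bullet^{-z/2}G^{z/2}\otimes\omega_\bullet^{z/2}W^{-z/2},\qquad
\Omega_\bullet=\log G-\log\sigma_\bullet+\log\omega_\bullet-\log W.
$$

By (B8) and operator monotonicity, $\|\Omega_\bullet\|\le2b$, and $\|T_\bullet(z)\|\le e^{b|\operatorname{Re}z|}$ for $|\operatorname{Re}z|\le1$. Cauchy's estimates on the disk $|z|\le1/b$ give, for $sb\le1/2$,

$$
T_\bullet(s)=1+\tfrac s2\Omega_\bullet+O(s^2b^2).
$$

Since $V\Theta$ does not act on $R$ or $Z$,

$$
q(\psi;\sigma_{\rm in},\omega_{\rm in})=\nu\|T_{\rm in}(s)\xi\|^2,\qquad
q(V\Theta\psi;\sigma_{\rm out},\omega_{\rm out})=\nu\|T_{\rm out}(s)V\Theta\xi\|^2.\tag{B9}
$$

If $c_0$ is small enough, the first norm satisfies

$$
\|T_{\rm in}(s)\xi\|^2\ge\exp\big[s\langle\xi|\Omega_{\rm in}|\xi\rangle-O(s^2b^2)\big].\tag{B10}
$$

For the second, let

$$
N=V^\dagger T_{\rm out}(s)^\dagger T_{\rm out}(s)V=1+sV^\dagger\Omega_{\rm out}V+O(s^2b^2),
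$$

and write $\Theta=1+\Upsilon$. Then $\Upsilon+\Upsilon^\dagger=-sL$, $\|\Upsilon\|\le sb+\|A\|$, and $\|N-1\|=O(sb)$. Hence, with no restriction on $\|A\|$,

$$
\Theta^\dagger N\Theta=N-sL+O(sb\|\Upsilon\|+\|\Upsilon\|^2).
$$

Using $1+x\le e^x$, we obtain

$$
\|T_{\rm out}(s)V\Theta\xi\|^2\le\exp\big[s\langle V\xi|\Omega_{\rm out}|V\xi\rangle-s\operatorname{Tr}L\tau_X+O(s^2b^2+\|A\|^2)\big].\tag{B11}
$$

*Step 4: the first-order terms.* Let $\chi$ be the $ZZ'$ marginal of $V\xi$. Purity gives $S(\chi)=S(\mathcal N(\tau))$ and $S(\xi_Z)=S(\tau)$. We have

$$
\begin{aligned}
-\operatorname{Tr}\mathcal N(\tau)\log\sigma_{\rm out}&\le E_{\mathcal F}(\mathcal N(\tau))+S(\mathcal N(\tau)),\\
\operatorname{Tr}\chi\log\omega_{\rm out}&\le-S(\mathcal N(\tau))+\log(1+2s),\\
-\operatorname{Tr}\tau\log\sigma_{\rm in}&\ge E_{\mathcal F}(\tau)+S(\tau)-\log(1+2s),\\
\operatorname{Tr}\xi_Z\log\omega_{\rm in}&\ge-S(\tau).
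\end{aligned}
$$

The first and last lines follow from (B7), together with $\sigma_{\rm out}\ge\sigma_1$ and $\omega_{\rm in}\ge\omega_1$. The second is nonnegativity of relative entropy. The third uses $\sigma_{\rm in}\in(1+2s)\mathcal F$.

The operators $\log G$ and $\log W$ have the same expectations in $\xi$ and $V\xi$. Therefore (B4) gives

$$
\langle V\xi|\Omega_{\rm out}|V\xi\rangle-\langle\xi|\Omega_{\rm in}|\xi\rangle\le\Gamma+\operatorname{Tr}L\tau_X+4s.
$$

Combining this with (B9)–(B11), we find

$$
q(V\Theta\psi;\sigma_{\rm out},\omega_{\rm out})\le e^{s\Gamma+O(s^2b^2+\|A\|^2)}\,q(\psi;\sigma_{\rm in},\omega_{\rm in}).
$$

*Step 5: normalization.* Since $\omega_{\rm out}\ge\omega_0$ and $\sigma_{\rm in}\ge\sigma_0$, operator monotonicity gives

$$
\begin{aligned}
\inf_\sigma q(V\Theta\psi;\sigma,\omega_0)&\le(1+2s)^s\,q(V\Theta\psi;\sigma_{\rm out},\omega_{\rm out}),\\
q(\psi;\sigma_{\rm in},\omega_{\rm in})&\le(1+2s)^s\max_\omega q(\psi;\sigma_0,\omega).
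\end{aligned}
$$

As $(1+2s)^{2s}\le e^{4s^2}$, this proves (B6). ∎

### 4. Combining the families

Take $w_j$ and $L_j$ from Lemma 2. Put $\ell=1+\sum_j\|L_j\|$ and $b=\log(2|X||Y|/s)+\ell$. Choose $s_0\le1/2$ so that $sb\le c_0$ for all $s\le s_0$. For a complex vector $z=(z_j)$, define

$$
\Theta(z)=1-\tfrac12\sum_jz_jL_j.
$$

Let $\{C^{(i)}_{t_i}\}$, for $0\le i\le n$, be the product Kraus operators of the protocol. Insert $\Theta(z)$ before every channel use, and set

$$
\psi(z)=\bigoplus_{t_0,\dots,t_n}C^{(n)}_{t_n}V\Theta(z)\,C^{(n-1)}_{t_{n-1}}\cdots V\Theta(z)\,C^{(0)}_{t_0}.
$$

Each $V$ has its own environment, and $C^{(0)}_{t_0}$ acts on the trivial system. Thus $\psi(z)$ is a vector-valued polynomial. By (B1), $\Theta(sw)=1$, so $\psi(sw)$ purifies the actual final state. Hence

$$
\|\Pi\psi(sw)\|^2\ge1-\varepsilon.\tag{B12}
$$

Now let $z=se_j+iy$, where $e_j$ is a coordinate vector and $y$ is real. Then $\Theta(z)=1-sL_j/2-iA$, with $A$ Hermitian and $\|A\|\le\ell|y|$. Consider the sum of $Q$ over the branches, for the family $\mathcal F_j$, with the environments traced out. It starts at a value at most one. It does not increase under the separable instruments, by (B3), and Lemma 3 bounds its growth at each channel use. If $\mathcal N$ is an isometry, every branch remains pure, so only the pure-state hypothesis is used. Applying the second inequality of (B3) at the end gives

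$$
\|\Pi\psi(se_j+iy)\|^2\le K^{-s}\exp\big[n(s\Gamma+c_1s^2b^2+c_1\ell^2|y|^2)\big].
$$

To cancel the dependence on $y$, define the entire function

$$
g(z)=\exp\Big(\tfrac12nc_1\ell^2\sum_jz_j^2\Big)\,\Pi\psi(z).
$$

The squared modulus of the prefactor at $x+iy$ is $\exp[nc_1\ell^2(|x|^2-|y|^2)]$. Consequently,

$$
\sup_y\|g(x+iy)\|^2\le K^{-s}\exp\big[n\big(s\Gamma+c_1s^2(b^2+\ell^2)\big)\big]\tag{B13}
$$

holds at each $x=se_j$.

The set of real $x$ satisfying (B13) is convex. Indeed, for two such points $x_0,x_1$ and any real $y$, the function $t\mapsto g(x_0+iy+t(x_1-x_0))$ is entire. It is bounded on the strip $0\le\operatorname{Re}t\le1$, because the Gaussian factor dominates the polynomial. Its squared norm obeys the bound in (B13) on both boundary lines, and so throughout the strip by the three-lines theorem.

Thus (B13) holds at $x=sw$. There the prefactor of $g$ is at least one, and (B12) gives

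$$
\log(1-\varepsilon)\le-s\log K+ns\Gamma+nc_1s^2(b^2+\ell^2).
$$

Finally, $c_1(b^2+\ell^2)\le c\log^2(1/s)$ for a constant $c$ depending only on $|X||Y|$ and $\ell$. This proves (13).

If $\log K\ge n(\Gamma+\delta)$, fix $s\le s_0$ with $cs\log^2(1/s)\le\delta/2$. Then $1-\varepsilon\le e^{-ns\delta/2}$. ∎

## Appendix C: Bounds for the networks of Section VI

### 1. Proof of Corollary 5

*Converse.* Fix $P$ and consider $\mathcal N^{\otimes k}$. Let $y$ record, for each link $e$, which uses were lost and the counts $n_e(x)$ of the input symbols among the $k_e$ surviving uses. The joint output of a link determines these data. Let $\Pi_y$ be the corresponding orthogonal projectors on the support of the outputs, and let $\mathcal P$ be the associated pinching.

On the range of $\Pi_y$, the share of link $e$ that goes to block $B$ lies in a subspace of dimension $d_{e,B}(y)$. Counting strings of a given type gives

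$$
\log d_{e,B}(y)\le k_eH(g_{e,B}(x)),\qquad x\sim n_e/k_e,\tag{C1}
$$

where the right-hand side is zero if $k_e=0$. Put $c_y=\prod_e\prod_{B\not\ni v(e)}d_{e,B}(y)^{-1/(m-1)}$. We claim that, for $\sigma\in\mathcal W_P$,

$$
\sigma'=\sum_yc_y\,\Pi_y\mathcal N^{\otimes k}(\sigma)\Pi_y\in\mathcal W_P.
$$

To see this, let each sender apply its links locally, keep all their outputs, and measure its part of $y$. By (F2), branch $y$ lies in $q_y\mathcal W_P$ for a probability vector $q$. Teleporting the shares to the other blocks requires the states $\Phi_{d_{e,B}(y)}$. By (10), the result lies in $q_yc_y^{-1}\mathcal W_P$. Convexity proves the claim.

Let $\sigma$ be optimal for $\tau$, and put $\tau'=\mathcal N^{\otimes k}(\tau)$. Then

$$
D(\tau'\|\sigma')=S(\mathcal P(\tau'))-S(\tau')+D\big(\mathcal P(\tau')\,\|\,\mathcal P(\mathcal N^{\otimes k}(\sigma))\big)+\sum_y\operatorname{Tr}[\Pi_y\tau']\log\frac1{c_y}.
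$$

The state $\tau'$ is already block diagonal in the loss pattern, and there are only polynomially many count vectors. The entropy difference is therefore $O(\log k)$, uniformly in $\tau$. The divergence on the right is at most $E_{\mathcal W_P}(\tau)$.

Let $\bar p_e$ be the diagonal of the input to link $e$, averaged over the $k$ uses. Losses are independent of the input, so the mean of $n_e$ is $k\eta_e\bar p_e$. The right-hand side of (C1) is concave and homogeneous in $n_e$, so the last sum is at most $kC_P(\bar p)$. We conclude that

$$
\Delta_{\mathcal W_P}(\mathcal N^{\otimes k},\rho)\le kC_P(\bar p)+O(\log k).
$$

Here $\bar p$ depends on $\rho$ but not on $P$. Hence $\Gamma^\infty(\mathcal N)\le\max_p\min_PC_P(p)$.

*Achievability.* We use the following known result. If measuring a pure state in local bases gives random variables $(U_i)$, then GHZ states can be distilled from it at the rate

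$$
\min_P\frac{\sum_{B\in P}H(U_B)-H(U_1\cdots U_M)}{|P|-1}.\tag{C2}
$$

Vrana and Christandl [28, Theorem 1.1] achieve the joint entropy minus the rate of communication for omniscience, and this difference equals (C2) by Ref. [17].

Each sender prepares $\sum_x\sqrt{p_e(x)}\,|x\rangle|x\rangle$ and transmits one half. Losses are announced publicly. Each surviving use of link $e$ leaves a pure state that contributes $\sum_{B\not\ni v(e)}H(g_{e,B}(x_e))$ to the numerator of (C2), because the sender's block knows $x_e$.

Ignore links with $\eta_e=0$, and choose rationals $0<\eta_e'<\eta_e$ with common denominator $n_0$. With probability tending to one, $n$ uses supply $\lfloor n/n_0\rfloor$ copies of the pure state formed from $n_0\eta'_e$ surviving uses of each link. Apply (C2) to this state and let $\eta_e'\to\eta_e$. This achieves $\min_PC_P(p)$. Together with Corollary 2, it proves equality. ∎

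### 2. Proof of Corollary 6

Call $\kappa\ge0$ *absorbable* if $\sigma\otimes\kappa\in\mathcal W_P$ for every $\sigma\in\mathcal W_P$. On a given link, the absorbable operators form a convex set. It contains zero and, by (10), every operator $d^{-1/(m-1)}\Phi_d$.

Let $\varphi$ be a tensor product of $k$ pure components of $\zeta_e$. Its nonzero Schmidt probabilities take at most $N_k=\operatorname{poly}(k)$ distinct values $u$, with multiplicities $d_u$. By the Cauchy–Schwarz inequality,

$$
|\varphi\rangle\langle\varphi|\le N_k\sum_uu\,d_u\,\Phi^{(u)},
$$

where $\Phi^{(u)}$ is maximally entangled of rank $d_u$. Since $1/\beta=1+1/(m-1)$,

$$
\sum_uu\,d_u^{1+1/(m-1)}=\sum_u(d_uu^\beta)^{1/\beta}\le\Big(\sum_ud_uu^\beta\Big)^{1/\beta}\le e^{kh_e/(m-1)}.
$$

Averaging over $\varphi$ gives $\zeta_e^{\otimes k}\le N_ke^{kh_e/(m-1)}\kappa_e$ for some absorbable $\kappa_e$.

The state $\mathcal N^{\otimes k}(\tau)$ is obtained from $\tau$ and the crossing resources $\theta_e^{\otimes k}$ by a channel that is separable across the blocks. Therefore, with sums over the crossing links,

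$$
E_{\mathcal W_P}(\mathcal N^{\otimes k}(\tau))-E_{\mathcal W_P}(\tau)\le\sum_eD(\theta_e^{\otimes k}\|\kappa_e)
\le k\sum_e\Big[D(\theta_e\|\zeta_e)+\frac{h_e}{m-1}\Big]+O(\log k).
$$

Dividing by $k$ and letting $k\to\infty$ proves (15). ∎

## References

[1] S. Das, S. Bäuml, M. Winczewski, and K. Horodecki, *Universal limitations on quantum key distribution over a network*, Phys. Rev. X **11**, 041016 (2021), arXiv:1912.03646.

[2] K. Horodecki, M. Horodecki, P. Horodecki, and J. Oppenheim, Phys. Rev. Lett. **94**, 160502 (2005).

[3] R. Augusiak and P. Horodecki, Phys. Rev. A **80**, 042307 (2009).

[4] S. Pirandola, R. Laurenza, C. Ottaviani, and L. Banchi, Nat. Commun. **8**, 15043 (2017).

[5] M. M. Wilde, M. Tomamichel, and M. Berta, IEEE Trans. Inf. Theory **63**, 1792 (2017).

[6] M. Christandl and A. Müller-Hermes, Commun. Math. Phys. **353**, 821 (2017).

[7] S. Das, S. Bäuml, and M. M. Wilde, Phys. Rev. A **101**, 012344 (2020).

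[8] C. H. Bennett, A. W. Harrow, D. W. Leung, and J. A. Smolin, IEEE Trans. Inf. Theory **49**, 1895 (2003).

[9] E. Kaur and M. M. Wilde, *Amortized entanglement of a quantum channel and approximately teleportation-simulable channels*, arXiv:1707.07721.

[10] S. Pirandola, *General upper bounds for distributing conferencing keys in arbitrary quantum networks*, arXiv:1912.11355.

[11] K. P. Seshadreesan, M. Takeoka, and M. M. Wilde, IEEE Trans. Inf. Theory **62**, 2849 (2016); S. Bäuml and K. Azuma, Quantum Sci. Technol. **2**, 024004 (2017).

[12] S. L. Fong and V. Y. F. Tan, *Strong converse theorems for multimessage networks with tight cut-set bound*, Probl. Inf. Transm. **55**, 67 (2019).

[13] L. Schmitt and D. Sutter, *The regularized channel Rényi divergence is continuous*, arXiv:2609.29885.

[14] J. Wang and Y. Yang, *Continuity of regularized channel Rényi divergences*, arXiv:2609.28635.

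[15] M. Gao, Z. Ji, and C. Liu, *Quantum channel Stein's lemma with an exponential strong converse*, arXiv:2609.27196.

[16] I. Csiszár and P. Narayan, IEEE Trans. Inf. Theory **50**, 3047 (2004).

[17] C. Chan and L. Zheng, *Mutual dependence for secret key agreement*, Proc. 44th Conference on Information Sciences and Systems (2010).

[18] H. Tyagi and S. Watanabe, IEEE Trans. Inf. Theory **61**, 4809 (2015).

[19] H. Sun, *The capacity of conference key agreement over GHZ networks*, arXiv:2611.32886.

[20] S. Shekhar and D. Elkouss, *An entanglement monotone for GHZ distillation*, arXiv:2611.37558.

[21] M. Ishihara, W. Roga, and M. Takeoka, *Fundamental limits of multipartite entanglement and common key distribution in quantum networks*, arXiv:2611.38674.

[22] V. Vedral and M. B. Plenio, Phys. Rev. A **57**, 1619 (1998).

[23] M. Horodecki, J. Oppenheim, and A. Winter, Commun. Math. Phys. **269**, 107 (2007).

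[24] J. A. Smolin, F. Verstraete, and A. Winter, Phys. Rev. A **72**, 052317 (2005).

[25] G. Vidal, W. Dür, and J. I. Cirac, Phys. Rev. Lett. **89**, 027901 (2002).

[26] M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and M. Tomamichel, J. Math. Phys. **54**, 122203 (2013); M. M. Wilde, A. Winter, and D. Yang, Commun. Math. Phys. **331**, 593 (2014).

[27] R. L. Frank and E. H. Lieb, J. Math. Phys. **54**, 122201 (2013); S. Beigi, J. Math. Phys. **54**, 122202 (2013).

[28] P. Vrana and M. Christandl, IEEE Trans. Inf. Theory **65**, 5945 (2019), arXiv:1805.09096.
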